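\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pss}{p_{\mathrm{ss}}}
\newcommand{\hks}{h_{\mathrm{KS}}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Time Range of the Kolmogorov--Sinai Law for Information Loss in the Chemical Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-time mutual information of a chaotic reaction network has been argued to decay at the Kolmogorov--Sinai (KS) rate when the system size $V$ diverges before the time $t$. In this Letter, we let both diverge together. We assume nondegenerate reaction noise and stationary distributions that concentrate on a compact set of positive concentrations and converge to an ergodic chaotic measure. We prove that the loss rate tends to the sum of the positive Lyapunov exponents, which is $\hks$ under Pesin's identity, up to every fixed fraction of $t_*=\frac12(\lambda_1^{-1}+|\lambda_N|^{-1})\ln V$, if and only if the Gaussian entropy rate is stable under the noise. Here $\lambda_1$ and $\lambda_N$ are the extreme exponents, and $t_*$ exceeds the Gaussian crossover time. If the distributions concentrate at a polynomial rate near a uniformly hyperbolic attractor, stability is automatic and the loss rate is $\hks+1/(2t)+o(1/t)$. A four-species network, restarted when it escapes from its attractor, shows that $t_*$ cannot be increased.
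\end{abstract}

\maketitle

{\it Introduction.---}
A well-stirred chemical system has two descriptions. Its molecule numbers perform a Markov jump process, while its concentrations follow a deterministic rate equation when the system size $V$ is large~\cite{Kurtz}. A chaotic rate equation produces information at a rate given by the Kolmogorov--Sinai (KS) entropy $\hks$~\cite{ER}. Matsumoto and Sasa~\cite{MS} proposed to read $\hks$ off the jump process, as the decay rate of the mutual information between the concentrations at times $0$ and $t$. They derived this law within the Gaussian approximation of the system-size expansion, taking $V\to\infty$ before $t\to\infty$.

That order of limits leaves the range of the law undetermined. The Gaussian approximation fails near the crossover time $t_{\mathrm c}=\ln V/(2\lambda_1)$, where $\lambda_1$ is the largest Lyapunov exponent. Two questions therefore arise: does the law hold at times of order $\ln V$, and is $t_{\mathrm c}$ its true limit?

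Several lines of work bear on these questions. The picture of a finite store of information that chaos drains linearly goes back to Shaw and Farmer~\cite{Shaw,Farmer}. Entropy growth under weak noise was related to Lyapunov exponents in Refs.~\cite{Pattanayak,GK}, and a Gaussian estimate of a logarithmic loss time was recently given in Ref.~\cite{Cao}. Rigorous results include logarithmic bounds on dissipation times of noisy Anosov maps~\cite{FNW} and cutoff for geodesic paths on hyperbolic manifolds~\cite{BM}. Zero-noise limits of stationary measures were studied by Kifer~\cite{Kifer} and by Cowieson and Young~\cite{CY}, the latter in connection with the stability of Lyapunov exponents. As far as we know, none of these works determines the loss rate of a master equation on the time scale $\ln V$.

In this Letter, we show that the relevant time is
\begin{equation}
t_*=\frac12\left(\frac1{\lambda_1}+\frac1{|\lambda_N|}\right)\ln V>t_{\mathrm c},
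\label{tstar}
\end{equation}
where $\lambda_N$ is the most negative exponent. Under the confinement and ergodicity assumptions stated below, we give a necessary and sufficient condition for the loss rate to equal the sum of the positive exponents up to $t_*$. For uniformly hyperbolic attractors we verify this condition and compute the lost information with an error that tends to zero. We also construct a confined network in which the loss stops at $t_*$. No genericity of the kinetics is assumed.

The reason for Eq.~\eqref{tstar} is that mutual information involves both ends of a trajectory. The initial state locates the trajectory for a time $\ln V/(2\lambda_1)$ forward, and the final state locates it for a time $\ln V/(2|\lambda_N|)$ backward. While these intervals overlap, the likely paths joining the two states fill a single thin tube. The path integral over this tube is Gaussian, even when the distribution of the final state is not. A similar two-sided count underlies Young's dimension formula~\cite{Young}.

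{\it Setup.---}
We consider $N$ species and finitely many reaction channels. Channel $r$ moves the concentration $x$ to $x+\nu_r/V$ at rate $Va_r^{(V)}(x)$. For mass-action kinetics, $a_r^{(V)}=a_r+O(1/V)$ on bounded sets, where $a_r(x)=k_r\prod_ix_i^{\alpha_{ir}}$ and $k_r>0$. The drift and the diffusion matrix are
\begin{equation}
F=\sum_ra_r\nu_r,\qquad D=\sum_ra_r\nu_r\nu_r^{\tr}.
\end{equation}
Let $\phi_t$ be the flow of $\dot x=F(x)$, with Jacobian matrix $M_t(x)$. Let $X_t$ be the jump process in a stationary distribution $\pss$. We assume the following as $V\to\infty$.

(A1) The vectors $\nu_r$ generate $\mathbb Z^N$.

(A2) There is a compact set $K\subset(0,\infty)^N$, with $\phi_t(K)\subset K$ for $t\ge0$, such that
\begin{equation}
\eta_V\equiv\sum_{x\notin K}\pss(x)\ln[V(1+|x|)]\to0 .
\end{equation}

(A3) The distributions $\pss$ converge weakly to an ergodic invariant measure $\mu$ of the flow, whose Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_N$ satisfy $\lambda_1>0>\lambda_N$.

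Only the rates in a neighborhood of $K$ enter the proofs, so the transitions elsewhere may be arbitrary. We write $\av{\cdot}$ for expectation, $\mu(g)=\int g\,d\mu$, and $\Lambda=\sum_{\lambda_i>0}\lambda_i$. Pesin's identity, assumed in Ref.~\cite{MS}, is the statement $\Lambda=\hks$.

{\it Key Quantity.---}
Let $I(t)=I(X_t;X_0)$ and $H(t)=H(X_t\mid X_0)$. Their sum is constant by stationarity. The loss rate is the right derivative
\begin{equation}
\Gamma(t)=-\frac{dI}{dt}=\frac{dH}{dt}.
\end{equation}
It exists, because $H$ is concave for a stationary Markov process~\cite{CT}, and it satisfies
\begin{equation}
0\le\Gamma(t)\le\Gamma(s)\qquad(0<s\le t).
\label{concave}
\end{equation}

We compare $H$ with two Gaussian entropies. The first uses the covariance along a deterministic orbit $x_s=\phi_s(x)$:
\begin{align}
\Sigma_t(x)&=\int_0^tM_{t-s}(x_s)D(x_s)M_{t-s}(x_s)^{\tr}ds,\notag\\
G(t)&=\tfrac12\,\mu(\ln\det\Sigma_t).
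\end{align}
The second uses the stochastic trajectory itself. With $A=M_1$ and $Q=\Sigma_1$, we define
\begin{equation}
\hat\Sigma_{k+1}=A(X_k)\hat\Sigma_kA(X_k)^{\tr}+Q(X_k),\quad\hat\Sigma_0=0,
\label{recursion}
\end{equation}
replacing $A$ and $Q$ by the identity when $X_k\notin K$. Along a deterministic orbit, this recursion reproduces $\Sigma_k(x)$.

{\it Main Result.---}
Our first result requires no uniform hyperbolicity.

{\bf Result 1.} Assume (A1)--(A3). For every fixed $t>0$,
\begin{equation}
H(t)-\frac N2\ln(2\pi eV)\to G(t),
\label{fixed}
\end{equation}
and
\begin{equation}
\lim_{t\to\infty}\limsup_{V\to\infty}|\Gamma(t)-\Lambda|=0.
\label{iterated}
\end{equation}
Moreover, the joint limit
\begin{equation}
\Gamma(t_V)\to\Lambda\quad\text{whenever }t_V\to\infty,\ \limsup\frac{t_V}{t_*}<1,
\label{joint}
\end{equation}
holds if and only if, for every $\tau\in(0,1)$,
\begin{equation}
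\frac{\av{\ln\det\hat\Sigma_n}}{2n}\to\Lambda,\qquad n=\lfloor\tau t_*\rfloor .
\label{stable}
\end{equation}
A sufficient condition for Eq.~\eqref{stable} is $\Lambda_V\to\Lambda$, where $\Lambda_V$ is the mean sum of the positive Lyapunov exponents of the stationary matrix sequence $A(X_k)$.

Equations~\eqref{fixed} and \eqref{iterated} make the result of Ref.~\cite{MS} rigorous under (A1)--(A3). They need none of the conditions imposed there on Lyapunov directions, and they give the derivative without assuming that it converges. Equation~\eqref{joint} extends the law past $t_{\mathrm c}$.

For the second result, a hyperbolic attractor means a transitive, uniformly hyperbolic attractor that contains no equilibrium and is not a periodic orbit.

{\bf Result 2.} Assume (A1) and (A2), with $\eta_V=O(V^{-c})$ for some $c>0$. Suppose that $K$ contains a hyperbolic attractor $\cA$ and lies in its basin. Then (A3) holds with $\mu$ the Sinai--Ruelle--Bowen (SRB) measure of $\cA$, and $\Lambda=\hks$. For all $t_{\mathrm{ref}}>0$ and $\tau\in(0,1)$,
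\begin{equation}
\sup_{t_{\mathrm{ref}}\le t\le\tau t_*}\Bigl|H(t)-\frac N2\ln(2\pi eV)-G(t)\Bigr|\to0 .
\label{uniform}
\end{equation}
There is a constant $C_0$ such that, as $t\to\infty$,
\begin{equation}
G(t)=\hks t+\tfrac12\ln t+C_0+o(1).
\label{expansion}
\end{equation}
Consequently, for all times $t=t_V$ as in Eq.~\eqref{joint},
\begin{equation}
-\frac{dI}{dt}=\hks+\frac{1+o(1)}{2t}.
\label{rate}
\end{equation}

Thus the lost information $I(t_{\mathrm{ref}})-I(t)$ equals $G(t)-G(t_{\mathrm{ref}})$ up to a vanishing error, even when it is of order $\ln V$. The logarithm comes from diffusion along the flow. Reference~\cite{MS} attributed such a term to an assumed power law $t^{\alpha_0}$ in the neutral direction. For hyperbolic attractors, Eq.~\eqref{expansion} gives $\alpha_0=1$.

The third result shows that the range is optimal.

{\bf Result 3.} There is a four-species mass-action network with the following property on an open set of rate constants. Restart the process near its attractor whenever it leaves a fixed neighborhood of that attractor. Then the assumptions of Result 2 hold, and for every $\tau>0$,
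\begin{align}
I(t_{\mathrm{ref}})-I(\tau t_*)&=\hks t_*\min\{\tau,1\}+o(\ln V),\label{sharp}\\
I(\tau t_*)&\ge\tfrac12\ln V-o(\ln V).\label{residual}
\end{align}
In particular, $\Gamma(\tau t_*)$ tends to $\hks$ for $\tau<1$ and to $0$ for $\tau>1$.

In this network, a chemical clock drives a chaotic subsystem. The loss stops while the phase of the clock is still remembered. The restart serves only to select the attractor as the stationary state. All three results are proved in the End Matter.

{\it Concluding remarks.---}
We determined a range of times on which the KS law holds, subject to the stability condition~\eqref{stable}, and showed that no longer range is valid for the whole class considered. We close with two remarks.

First, Result 3 shows that linear decay need not continue until the information is exhausted. The obstruction lies in the wiring of the network and survives small changes of the rate constants. Networks without a clock may follow the law for longer, and we do not determine their final loss time.

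Second, we do not know whether (A1)--(A3) alone imply Eq.~\eqref{stable}. Nor have we verified these assumptions for the three-species model of Ref.~\cite{MS}, whose reported exponents give $t_{\mathrm c}\simeq7.7\ln V$ and $t_*\simeq8.3\ln V$. Condition~\eqref{stable} can be examined from simulated trajectories without estimating any entropy.

\clearpage
\onecolumngrid
\begin{center}{\large\bfseries End Matter}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

We write $\eps=V^{-1/2}$, $L=\ln(1/\eps)$, and $f=\phi_1$, so that $t_*=L(\lambda_1^{-1}+|\lambda_N|^{-1})$. The positive constants $C$ and $c$ may change from line to line and do not depend on $V$ or on the number of steps $n$. Norms of vectors and sequences are Euclidean, and $\cH$ denotes differential entropy.

\section{Derivation of Eq.~\eqref{concave}}

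We recall the standard argument~\cite{CT}. All entropies are finite for large $V$ by (A2). Put $Z_k=X_{ks}$ for a step $s>0$. For $k\ge1$, the Markov property gives
\[
I(Z_0;Z_k)-I(Z_0;Z_{k+1})=I(Z_0;Z_k\mid Z_{k+1})\le I(Z_1;Z_k\mid Z_{k+1}).
\]
By stationarity, the last quantity is the preceding decrement. Hence $I$ is nonincreasing and convex on every lattice $s\mathbb N$, and therefore on $(0,\infty)$.

\section{Derivation of Eqs.~\eqref{fixed} and \eqref{iterated}}

Outside a neighborhood of $K$, replace each $a_r$ by a smooth function on $\mathbb R^N$ that has bounded derivatives and lies between positive constants. Then $f^{\pm1}$ have bounded first and second derivatives, and $Q$ is bounded, Lipschitz, and uniformly positive definite. For the modified process, the Doob and Gronwall inequalities give
\begin{equation}
\Bigl\langle\sup_{s\le t}|X_s-\phi_s(X_0)|^2\Bigr\rangle\le C_Tt/V\qquad(t\le T).
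\label{lln}
\end{equation}
Started in $K$, the original and modified processes thus agree up to time $T$, except with probability $O(1/V)$.

Let $\tilde X_t=X_t+U_t/V$, where the $U_t$ at the observation times are independent and uniform on $[-\frac12,\frac12)^N$. Then $\tilde X_t$ determines $X_t$, and $H(t)=\cH(\tilde X_t\mid\tilde X_0)+N\ln V$. We claim that, for fixed $T>0$ and $X_0\in K$, the conditional law of $\tilde X_T$ given $\tilde X_0=x$ satisfies
\begin{equation}
d_{\mathrm{TV}}\Bigl(\mathrm{law}(\tilde X_T),\,\mathcal N\bigl(\phi_T(x),\eps^2\Sigma_T(x)\bigr)\Bigr)\le C_TV^{-1/9}.
\label{llt}
\end{equation}
Related local limit theorems at equilibrium appear in Ref.~\cite{SB}. To prove the claim, divide $[0,T]$ into $\lceil V^{1/4}\rceil$ steps of length $s$ and make three replacements.

(i) In a step starting from $y$, replace the rates by the deterministic values $Va_r(\phi_v(y))$, $0\le v\le s$. The relative entropy of the two path laws is at most $CV$ times the time integral of the mean squared difference of the rate functions. This is $O(s)$ by Eq.~\eqref{lln}, so Pinsker's inequality bounds the error by $O(V^{-1/8})$.

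(ii) The increment of $VX$ in a step is now $\sum_r\nu_rN_r$, with independent Poisson variables $N_r$ whose means are of order $m=Vs$. Its mean is $V[\phi_s(y)-y]$ and its covariance is $V\bar D(y)$, where $\bar D(y)=\int_0^sD(\phi_vy)\,dv$. By (A1), its characteristic function has modulus at most $e^{-cm|\theta|^2}$ on $[-\pi,\pi]^N$. It differs there from the matching Gaussian one by at most $Cm|\theta|^3e^{-cm|\theta|^2}$. By Fourier inversion, the point probabilities differ from the Gaussian density by $O(m^{-(N+1)/2})$. Sum this over a ball of radius $\sqrt m\ln m$, outside which both laws are negligible. Shifts of the endpoints by $U/V$ cost a further $O(m^{-1/2})$. We may therefore use the kernel $\mathcal N(\phi_s(y),\eps^2\bar D(y))$ in all steps, with total error $O(V^{-1/8}\ln^NV)$.

(iii) Linearize this kernel about the orbit of $x$, freezing the covariance on that orbit. At a deviation $d$, the mean changes by $O(s|d|^2)$ and the covariance by a relative amount $O(|d|)$. The relative entropy per step is $O(|d|^2+s|d|^4/\eps^2)$, whose average in the linearized chain is $O(\eps^2)$. The total error is $O(V^{-3/8})$. The linearized chain ends in a Gaussian with mean $\phi_T(x)$ and covariance $\eps^2[\Sigma_T(x)+O(s)]$. This proves Eq.~\eqref{llt}.

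Now introduce the Gaussian chain
\begin{equation}
Y_{k+1}=f(Y_k)+\eps\,Q(Y_k)^{1/2}\xi_k,\qquad Y_0=\tilde X_0,
\label{chain}
\end{equation}
with independent standard normal vectors $\xi_k$. By Eq.~\eqref{llt} and stationarity, there is a coupling in which $Y_k=\tilde X_k$ and $X_k\in K$ for all $k\le n$, except on an event $E$ of probability
\[
b\le Cn(V^{-1/9}+\eta_V/L).
\]
In particular, for fixed $m$ and uniformly in $k=O(L)$,
\begin{equation}
(Y_k,\dots,Y_{k+m})\ \Rightarrow\ (x,f(x),\dots,f^m(x)),\qquad x\sim\mu .
\label{window}
\end{equation}

To compare entropies, let $Z$ be either $\tilde X_n$ or $Y_n$, and condition also on whether $E$ occurs. This changes $\cH(Z\mid Y_0)$ by at most the binary entropy of $b$. The contribution of $E^c$ is the same for both choices of $Z$. The contribution of $E$ is at least $-b\ln(CV^N/b)$, because the density of $Z$ given $Y_0$ is at most $CV^N$. It is at most $C\av{1_E[1+\ln(1+|Z|)]}$, by comparison with the density $c(1+|z|)^{-N-1}$. Using (A2) and $|Y_n-Y_0|\le Cn+C\eps\sum_k|\xi_k|$, we obtain, for $n=O(L)$,
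\begin{equation}
H(n)=\cH(Y_n\mid Y_0)+N\ln V+O\bigl(b\ln(V/b)+\eta_V+\eps n\bigr).
\label{transfer}
\end{equation}
The error is always $o(L)$. It is $o(1)$ if $n$ is fixed or if $\eta_V=O(V^{-c})$. The same argument for a single step of length $t$, together with (A3), gives Eq.~\eqref{fixed}.

It remains to show that $G(t)/t\to\Lambda$. For $\mu$-almost every $x$, Oseledets' theorem~\cite{ER} provides a basis $v_i$ such that the matrix $B_s$ with columns $e^{-\lambda_is}M_s(x)v_i$ has norm and determinant of size $e^{o(s)}$. Hence $\sup_{s\le t}\|B_s^{\pm1}\|=e^{o(t)}$. With $\hat\lambda=\mathrm{diag}(\lambda_i)$,
\[
\Sigma_t=B_t\Bigl[\int_0^te^{(t-s)\hat\lambda}B_s^{-1}D(x_s)B_s^{-\tr}e^{(t-s)\hat\lambda}ds\Bigr]B_t^{\tr}.
\]
The eigenvalues of $B_s^{-1}DB_s^{-\tr}$ are $e^{o(t)}$, uniformly in $s\le t$. Therefore
\[
\det\Sigma_t=e^{o(t)}\prod_i\int_0^te^{2\lambda_is}ds=e^{2\Lambda t+o(t)},
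\]
and bounded convergence gives $G(t)/t\to\Lambda$. Finally, Eq.~\eqref{concave} places $\Gamma(t)$ between $[H(2t)-H(t)]/t$ and $2[H(t)-H(t/2)]/t$. Equation~\eqref{iterated} follows.

\section{Entropy of the Gaussian chain beyond the crossover time}

For a path $y=(y_0,\dots,y_n)$ with $n\ge2$, put $A_k=A(y_k)$, $Q_k=Q(y_k)$, and $\Phi(j,k)=A_{j-1}\cdots A_k$. Let $\xi(y)$ be the sequence of noises that produces $y$ in Eq.~\eqref{chain}. Given $y_0$, the path density is
\[
p(y)=(2\pi\eps^2)^{-nN/2}e^{-|\xi(y)|^2/2}\prod_{k<n}(\det Q_k)^{-1/2}.
\]
On sequences $u$ with $u_0=u_n=0$, define
\[
(\cL u)_k=Q_k^{-1/2}(u_{k+1}-A_ku_k)\qquad(0\le k<n).
\]
Let $s_{\min}$ be the smallest singular value of $\cL$, and set
\begin{equation}
S_r(y)=\frac12\sum_{k<n}\ln\det Q_k+\frac12\ln\det(\cL^{\tr}\cL+r^2).
\label{Sr}
\end{equation}

We need three properties of $S_r$. First, $S_0=\frac12\ln\det\hat\Sigma_n$, with the recursion~\eqref{recursion} evaluated along $y$. Indeed, the linear chain $u_{k+1}=A_ku_k+Q_k^{1/2}\xi_k$ started at $0$ has covariance $\hat\Sigma_n$. Computing its density at $u_n=0$ by integrating over $u_1,\dots,u_{n-1}$ gives the identity. Second, $\hat\Sigma_n\ge c[1+\Phi(n,1)\Phi(n,1)^{\tr}]$, so that
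\begin{equation}
\max_{0\le j\le N}\ln\|\wedge^j\Phi(n,1)\|-C\le S_0\le S_r\le Cn\qquad(r\le1).
\label{wedge}
\end{equation}
Third, moving each $y_k$ by at most $\delta$ moves each singular value by $O(\delta)$. For $\delta\ll\max\{r,s_{\min}\}$, it therefore changes $S_r$ by $O(n\delta/\max\{r,s_{\min}\})$.

Taylor's theorem gives
\begin{equation}
|\xi(y+\eps u)-\xi(y)-\cL u|\le C\eps\max_k|u_k|\,\bigl(|\xi(y)|+|u|\bigr).
\label{taylor}
\end{equation}
Fix $0<\gamma<1/10$ and define the tube $B(y)=\{y+\eps u:|u|\le\eps^{-2\gamma}\}$. If $n\le\eps^{-\gamma}$ and $|\xi(y)|\le\eps^{-2\gamma}$, then on $B(y)$,
\begin{align}
|\xi(y+\eps u)|^2&=|\xi(y)+\cL u|^2+O(\eps^{1-6\gamma}),\notag\\
p(y+\eps u)&=[1+O(\eps^c)]\,(2\pi\eps^2)^{-nN/2}e^{-|\xi(y)+\cL u|^2/2}\prod_{k<n}(\det Q_k)^{-1/2}.
\label{tube}
\end{align}

From now on in this section, let $n\le\tau t_*$ and $4\gamma<1-\tau$. Call $y$ \emph{good} if

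(a) $|\xi(y)|\le L$;

(b) $s_{\min}\ge\eps^{\gamma}$;

(c) $\|\Phi(j,k)\|\le\eps^{-\gamma}e^{\lambda_1(j-k)}$ and $\|\Phi(j,k)^{-1}\|\le\eps^{-\gamma}e^{|\lambda_N|(j-k)}$ for all $k\le j$.

\noindent Let $\beta$ be the probability that $Y$ is not good. We prove
\begin{equation}
\cH(Y_n\mid Y_0)=\frac N2\ln(2\pi e\eps^2)+\av{S_0(Y)}+O(L\sqrt\beta+\eps^c).
\label{bridge}
\end{equation}

We first show that two good paths $y,y'$ with the same endpoints satisfy $y'\in B(y)$. Their difference obeys $d_{k+1}=A_kd_k+O(\eps L+|d_k|^2)$ with $d_0=0$. Put $\ell_j=\eps^{1-2\gamma}e^{\lambda_1j}$, which is at most $\eps^{2\gamma}$ for $j\le(1-4\gamma)L/\lambda_1$. In this range, induction and (c) give
\[
|d_j|\le C\sum_{k<j}\eps^{-\gamma}e^{\lambda_1(j-k)}(\eps L+\eps^{2\gamma}\ell_k)\le CnL\eps^{\gamma}\ell_j\le\ell_j .
\]
Since $f^{-1}$ is Lipschitz, we also have $d_k=A_k^{-1}d_{k+1}+O(\eps L+|d_{k+1}|^2)$ with $d_n=0$. The same induction, run backward, gives $|d_j|\le\eps^{2\gamma}$ for $n-j\le(1-4\gamma)L/|\lambda_N|$. The two ranges cover all $j$, because $n\le(1-4\gamma)t_*$. For $u=d/\eps$, Eq.~\eqref{taylor} with (a) and (b) now yields
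\[
\eps^\gamma|u|\le|\cL u|\le2L+C\eps^{2\gamma}(L+|u|).
\]
Thus $|u|\le3L\eps^{-\gamma}$, as required.

Next, condition on endpoints $e=(Y_0,Y_n)$ that admit a good path $y$. Let $\beta_e$ be the conditional probability of a bad path, and $q_e$ that of $B(y)$. We have just shown that $1-\beta_e\le q_e\le1$. Decompose $\xi(y)+\cL u=\zeta+w$, where $w$ lies in the range of $\cL$ and $\zeta$ is orthogonal to it. The vector $\zeta$ does not depend on $u$, and $w$ is a coordinate of dimension $(n-1)N$. By (a) and (b), the tube contains $\{|w|\le L\}$, whose complement has standard Gaussian measure $O(e^{-cL^2})$. Integration of Eq.~\eqref{tube} therefore gives the transition density $P_n(e)$ of the chain:
\begin{equation}
q_eP_n(e)=[1+O(\eps^c)]\,(2\pi\eps^2)^{-N/2}e^{-S_0(y)-|\zeta|^2/2}.
\label{density}
\end{equation}
It also shows that, on the tube, the conditional density of $w$ is $q_e[1+O(\eps^c)]$ times the standard Gaussian density.

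For every good $Y$ with these endpoints, $S_0(y)=S_0(Y)+O(\eps^c)$ and $|\zeta|^2=|\xi(Y)|^2-|w|^2+O(\eps^c)$. Hence
\[
-\ln P_n(e)=\frac N2\ln(2\pi\eps^2)+S_0(Y)+\frac{|\xi(Y)|^2-|w|^2}2+\ln q_e+O(\eps^c).
\]
We average this over good paths. Their set has Gaussian measure at least $1-\beta_e-O(\eps^c)$ in the coordinate $w$. The Cauchy--Schwarz inequality then gives
\begin{align*}
\av{1_{\mathrm{good}}|w|^2}&=(n-1)N+O(L\sqrt\beta+\eps^c),\\
\av{1_{\mathrm{good}}|\xi|^2}&=nN+O(L\sqrt\beta),
\end{align*}
where we used $\av{\sqrt{\beta_e}}\le\sqrt\beta$. In addition,
\[
\av{1_{\mathrm{good}}|\ln q_e|}\le-\av{(1-\beta_e)\ln(1-\beta_e)}\le\beta .
\]
Finally, $P_n\le C\eps^{-N}$, and the event $P_n(e)<e^{-s}(1+|Y_n-Y_0|)^{-N-1}$ has probability at most $Ce^{-s}$. Thus
\begin{equation}
\av{(\ln P_n)^2}=O(L^2).
\label{second}
\end{equation}
Together with $|S_0|\le Cn$, this bounds the contribution of bad paths by $O(L\sqrt\beta)$ and proves Eq.~\eqref{bridge}.

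\section{Derivation of the equivalence of Eqs.~\eqref{joint} and \eqref{stable}}

Let $n=\lfloor\tau t_*\rfloor$, and keep $\gamma$ as above. Condition (a) fails with probability $O(e^{-cL^2})$. For (c), cut $[0,n]$ into blocks of a fixed length $m$. For all $k\le j$,
\[
\ln\|\Phi(j,k)\|-\lambda_1(j-k)\le Cm+\sum_{i<\lfloor n/m\rfloor}\bigl[\ln\|\Phi(im+m,im)\|-m\lambda_1\bigr]_+ .
\]
By Eq.~\eqref{window}, each summand has mean $\mu([\ln\|M_m\|-m\lambda_1]_+)+o(1)$. The first term is $o(m)$ as $m\to\infty$, by the subadditive ergodic theorem. The maximum of the left side over $k\le j$ therefore has mean $o(L)$. The inverse matrices are treated in the same way, so (c) fails with probability $o(1)$.

To control (b), we use two upper bounds:
\begin{align}
\av{S_{1/L}(Y)}&\le\Lambda n+o(L),\label{upper1}\\
\cH(Y_n\mid Y_0)&\le N\ln\eps+\av{S_{\eps^\gamma}(Y)}+o(L).\label{upper2}
\end{align}

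The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $\cL^{\tr}\cL+L^{-2}$, using the interiors of the time blocks and the remaining single sites. It bounds $S_{1/L}$ by the sum of the same quantity over the time blocks, plus $C(n/m+m)$. By Eq.~\eqref{window}, each block has limiting mean $G(m)$. Letting $m\to\infty$ proves Eq.~\eqref{upper1}.

For Eq.~\eqref{upper2}, suppose that $y=Y$ satisfies (a). Among sequences supported in the interiors of the complete blocks, let $u^0$ minimize $|\xi+\cL u^0|$, and put $\zeta^0=\xi+\cL u^0$. Then $|u^0|\le C_mL$. In each block, $\zeta^0$ is the projection of the noise onto a subspace of dimension $N$. This projection is within $C_m\eps L$ of the one defined by the deterministic orbit of the first point of the block, which is independent of the noise in that block. Hence
\[
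\av{1_{(a)}|\zeta^0|^2}\le Nn/m+Nm+o(1).
\]
Write $u=u^0+v$, and integrate over $|v|\le\eps^{-2\gamma}/2$. Symmetrization under $v\to-v$ gives
\begin{align*}
\int e^{-|\zeta^0+\cL v|^2/2}dv&\ge e^{-|\zeta^0|^2/2}\int e^{-(|\cL v|^2+\eps^{2\gamma}|v|^2)/2}dv\\
&\ge\frac{(2\pi)^{(n-1)N/2}\,e^{-|\zeta^0|^2/2}}{2\det(\cL^{\tr}\cL+\eps^{2\gamma})^{1/2}} .
\end{align*}
The last step holds because the mean of $|v|^2$ under that Gaussian is at most $nN\eps^{-2\gamma}$. By Eq.~\eqref{tube},
\[
-\ln P_n\le N\ln\eps+S_{\eps^\gamma}+|\zeta^0|^2/2+C .
\]
Averaging, using Eq.~\eqref{second} where (a) fails, and letting $m\to\infty$ proves Eq.~\eqref{upper2}.

Now consider the statement
\begin{equation}
H(n)=\frac N2\ln V+\Lambda n+o(L).
\label{integrated}
\end{equation}
Either Eq.~\eqref{stable} or Eq.~\eqref{integrated} implies $\av{S_{\eps^\gamma}(Y)}\ge\Lambda n-o(L)$. In the first case, use $S_0(X)\le S_{\eps^\gamma}(X)=S_{\eps^\gamma}(Y)+o(1)$ on $E^c$. In the second, use Eqs.~\eqref{transfer} and \eqref{upper2}. By Eq.~\eqref{upper1}, the nonnegative variable $S_{1/L}-S_{\eps^\gamma}$ then has mean $o(L)$. It is at least $\gamma L-\ln L-1$ when (b) fails. Therefore $\beta\to0$.

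For good $Y$ on $E^c$, we have $S_0(Y)=S_0(X)+o(1)$. Equations~\eqref{transfer} and \eqref{bridge} thus give
\[
H(n)=\frac N2\ln V+\frac12\av{\ln\det\hat\Sigma_n}+o(L).
\]
Hence Eqs.~\eqref{stable} and \eqref{integrated} are equivalent.

Suppose that Eq.~\eqref{integrated} holds for every $\tau$. Then $\liminf\Gamma(t_V)\ge\Lambda$, by comparison with a chord of $H$ between two later times $\tau_1t_*<\tau_2t_*<t_*$. The opposite inequality follows from Eqs.~\eqref{concave} and \eqref{iterated}. Conversely, for fixed $T$,
\[
(n-T)\Gamma(n)\le H(n)-H(T)\le(n-T)\Gamma(T).
\]
So Eq.~\eqref{joint}, together with Eqs.~\eqref{fixed} and \eqref{iterated}, implies Eq.~\eqref{integrated}.

Finally, Eq.~\eqref{wedge} and subadditivity give $\frac12\av{\ln\det\hat\Sigma_n}\ge(n-1)\Lambda_V-C$. The matching upper bound is Eq.~\eqref{upper1}. Thus $\Lambda_V\to\Lambda$ implies Eq.~\eqref{stable}, which completes Result 1.

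\section{Derivation of Eqs.~\eqref{uniform}--\eqref{rate}}

On $\cA$, the tangent space splits as $E^u\oplus\mathbb RF\oplus E^s$. Let $J_t(z)$ be the Jacobian of $\phi_t$ on $E^u$. The function $\ln J_1$ is H\"older continuous, and the ergodic SRB measure satisfies $\mu(\ln J_1)=\Lambda=\hks$~\cite{BR}. We use the following standard facts, with $\rho>0$ small and fixed.

(F1) For some $m$, the map $f^m$ at least halves the distance to $\cA$ near $\cA$. If $z_0,\dots,z_n\in\cA$ satisfy $|z_{k+1}-f(z_k)|\le\delta$ with $\delta$ small, then some $z\in\cA$ satisfies $|z_k-f^k(z)|\le Cn\delta$~\cite{Pilyugin,FH}. The factor $n$ absorbs the time reparametrization in Lipschitz shadowing.

(F2) Suppose that the orbits of $z,z'\in\cA$ stay within $\rho$ during $[-T_1,T_2]$. Then their unstable Jacobians over this interval have bounded ratio, and for some $|\sigma|\le C\rho$,
\[
|\phi_s(z)-\phi_{s+\sigma}(z')|\le C\bigl(e^{-c(s+T_1)}+e^{-c(T_2-s)}\bigr)
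\]
throughout the interval. If $E^u$ and $E^s$ are one dimensional, bounded distortion gives the bound $C[J_{T_2}(z)^{-1}+J^s_{T_1}(\phi_{-T_1}z)]$ at $s=0$, where $J^s$ is the stable Jacobian~\cite{FH}.

(F3) Let $g$ be Lipschitz, $g_T(z)=\int_0^Tg(\phi_sz)\,ds$, and $|\theta|\le1$. Let $Z\subset\cA$ be $(T,\rho)$-separated, meaning that the orbits of any two of its points are more than $\rho$ apart at some time in $[0,T]$. Then
\[
\sum_{z\in Z}\frac{e^{\theta g_T(z)}}{J_T(z)}+\mu(e^{\theta g_T})\le C_g\,e^{T[\theta\mu(g)+C_g\theta^2]}.
\]
This is the Gibbs property combined with analyticity of the pressure~\cite{BR,PP,FH}.

We first show that $Y$ follows a true orbit. Let $\gamma$ be small and $n\le\eps^{-\gamma/2}$. Then $b=O(\eps^c)$, and all $|\xi_k|\le L$ except with negligible probability. Starting near $K$, the chain comes within $C\eps L$ of $\cA$ after $O(L)$ steps and remains there, by (F1). By the coupling and stationarity, the same bound holds already at time $0$, with probability $1-O(\eps^c)$. Applying (F1) to the nearest points of $\cA$, we find, with probability $1-O(\eps^c)$, a point $z\in\cA$ such that
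\begin{equation}
|Y_k-f^k(z)|\le\eps^{1-\gamma}\qquad(0\le k\le n).
\label{shadow}
\end{equation}

Next we prove that, for all bounded Lipschitz $g$,
\begin{equation}
|\av{g(X_0)}-\mu(g)|\le C\eps^c\,(\|g\|_\infty+\mathrm{Lip}\,g).
\label{srb}
\end{equation}
The argument follows Kifer's use of shadowing and volume estimates~\cite{Kifer}, with a rate extracted from the curvature of the pressure, in the spirit of Ref.~\cite{Kadyrov}.

Take $n=\lfloor\eps^{-\gamma/2}\rfloor$ and $n_0=\lceil CL\rceil$. Shift a maximal $(n+2n_0,\rho)$-separated set by all times $n_0+\sigma$ with $\sigma\in\eps^2\mathbb Z$ and $|\sigma|\le1$, obtaining a set $Z'$. By (F2), every orbit segment of length $n$ in $\cA$ is within $\eps$ of one that starts in $Z'$. The sum in (F3) over $Z'$, with $T=n$, obeys the same bound with an extra factor $\eps^{-C_g}$.

For $z\in Z'$, consider the event that $|Y_k-f^k(z)|\le2\eps^{1-\gamma}$ for all $k\le n$. For given endpoints, it is contained in the tube around $y=(y_0,f(z),\dots,f^{n-1}(z),y_n)$, and $|\xi(y)|\le C\eps^{-\gamma}$. Integrating Eq.~\eqref{tube} and using Eq.~\eqref{wedge}, we bound its probability by $C\eps^{-N}/J_n(z)$. Summation over $Z'$ gives
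\[
\Bigl\langle1_{\mathrm{sh}}\exp\Bigl[\theta\sum_{k<n}g_1(Y_k)\Bigr]\Bigr\rangle\le\eps^{-C_g}e^{n[\theta\mu(g)+C_g\theta^2]},
\]
where $1_{\mathrm{sh}}$ indicates the event~\eqref{shadow}. Jensen's inequality with $\theta=\pm n^{-1/2}$ shows that
\[
\frac1n\sum_{k<n}\av{g_1(Y_k)}=\mu(g)+O_g(\eps^c),
\]
with $c$ independent of $g$. Each term on the left equals $\av{g(X_0)}+O_g(\eps^c)$, by the coupling, Eq.~\eqref{lln}, and stationarity. The uniform boundedness principle now gives Eq.~\eqref{srb}, and hence (A3). By smoothing, a polynomial rate also holds for each H\"older function.

We now return to $n\le\tau t_*$ and show that $\beta=O(\eps^c)$. Along an orbit in $\cA$, solve $u_{k+1}-A_ku_k=Q_k^{1/2}(\cL u)_k$ forward from $u_0=0$ on $E^s\oplus\mathbb RF$, and backward from $u_n=0$ on $E^u$. All propagators involved are bounded, so $|u|\le Cn|\cL u|$. By Eq.~\eqref{shadow}, $Y$ satisfies (b) with probability $1-O(\eps^c)$, and on that event
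\begin{equation}
S_0(Y)=\tfrac12\ln\det\Sigma_n(z)+O(\eps^c).
\label{compare}
\end{equation}

For (c), fix a small $\delta>0$, and choose $m$ such that $g=m^{-1}\ln\|M_m\|$ has $\mu(g)<\lambda_1+\delta/2$. Submultiplicativity gives $\ln\|M_T\|\le g_T+C_m$. By (F3),
\[
\mu\{\ln\|M_T\|>(\lambda_1+\delta)T\}\le Ce^{-c_\delta T}.
\]
Take $T=\lfloor\delta L\rfloor$, and apply Eq.~\eqref{srb} to $\min\{1,[\ln\|M_T\|-(\lambda_1+\delta)T]_+\}$, whose Lipschitz constant is at most $e^{CT}$. For small $\delta$, we conclude that $\|M_T(Y_k)\|\le e^{(\lambda_1+\delta)T+1}$ for all $k\le n$, with probability $1-O(\eps^c)$. Under (a),
\[
\|\Phi(k+T,k)-M_T(Y_k)\|\le\eps Le^{CT}\le1 .
\]
Multiplying these blocks yields $\|\Phi(j,k)\|\le C_\delta\eps^{-C\delta}e^{\lambda_1(j-k)}$. The inverse matrices are handled identically. Thus (c) holds once $\delta$ is small, and the errors in Eqs.~\eqref{transfer} and \eqref{bridge} are $o(1)$.

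It remains to evaluate $\det\Sigma_t(z)$. Let $P^u$ and $P^s$ be the projections of the splitting. Let $\alpha$ be the invariant covector with $\alpha(F)=1$ that vanishes on $E^u\oplus E^s$, and put $\kappa=\alpha D\alpha^{\tr}>0$. Consider the map
\[
W_tv=\bigl(M_t(z)^{-1}P^uv,\ t^{-1/2}\alpha(v),\ P^sv\bigr)
\]
from the tangent space at $\phi_t(z)$ to the orthogonal sum $E^u(z)\oplus\mathbb R\oplus E^s(\phi_tz)$. Its determinant has modulus $t^{-1/2}J_t(z)^{-1}$ times a positive continuous function of $\phi_t(z)$.

The three components of $W_tM_{t-s}(\phi_sz)$ have norms $O(e^{-cs})$, $O(t^{-1/2})$, and $O(e^{-c(t-s)})$. Hence the off-diagonal blocks of $W_t\Sigma_tW_t^{\tr}$ are $O(t^{-1/2})$. Its middle entry is $t^{-1}\int_0^t\kappa(\phi_sz)\,ds$. Up to $O(e^{-ct})$, its outer blocks are continuous positive definite functions of $z$ and of $\phi_t(z)$, respectively, obtained by extending their integrals over a half-line. There are thus continuous functions $\psi_\pm$ on $\cA$ such that
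\begin{equation}
\tfrac12\ln\det\Sigma_t(z)=\ln J_t(z)+\tfrac12\ln\int_0^t\kappa(\phi_sz)\,ds+\psi_-(z)+\psi_+(\phi_tz)+O(t^{-1/2}).
\label{detsigma}
\end{equation}
Averaging over $\mu$ and using the ergodic theorem proves Eq.~\eqref{expansion}, with $C_0=\frac12\ln\mu(\kappa)+\mu(\psi_-+\psi_+)$.

We now average Eq.~\eqref{detsigma} over the shadowing point, with $t=n\to\infty$. Equations~\eqref{shadow} and \eqref{srb} give $\av{\ln J_n(z)}=n\hks+O(n\eps^c)$. The boundary terms converge by Eq.~\eqref{window}. The time average of $\kappa$ is bounded above and away from zero, and it tends to $\mu(\kappa)$ in mean. To see this, cut time into blocks of length $m$, apply Eq.~\eqref{window} to each block, and let $m\to\infty$ using the ergodic theorem.

Equations~\eqref{transfer}, \eqref{bridge}, and \eqref{compare} therefore yield
\[
H(n)=\frac N2\ln(2\pi eV)+\hks n+\frac12\ln n+C_0+o(1)
\]
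whenever $n\to\infty$ with $n\le\tau t_*$. Consecutive increments tend to $\hks$, so concavity extends this formula to real times. On compact time intervals, Eq.~\eqref{fixed} is uniform, because $H$ is monotone and $G$ is continuous. This proves Eq.~\eqref{uniform}. Bounding $\Gamma(t)$ by the chords over $[(1-\delta)t,t]$ and $[t,(1+\delta)t]$, and letting $\delta\to0$, gives Eq.~\eqref{rate}.

\section{Derivation of Eqs.~\eqref{sharp} and \eqref{residual}}

There are smooth time-periodic planar flows whose period map has a Plykin hyperbolic attractor~\cite{Plykin,Kuznetsov}. Let the periodic forcing be supplied by a limit cycle in two further variables $(x_1,x_2)$. Choose the attraction to this cycle weaker than the uniform contraction rate of the Plykin attractor. After a translation, we have a vector field $F^0$ with a hyperbolic attractor in $(0,\infty)^4$, whose first two components depend only on $(x_1,x_2)$.

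Approximate each $F^0_i/x_i$ in $C^1$ near the attractor by a polynomial $P_i$, keeping $P_1$ and $P_2$ independent of $(x_3,x_4)$. Each monomial of $x_iP_i$ is the mass-action term of a reaction that creates or removes one molecule of species $i$ and leaves the other species unchanged. Thus (A1) holds. By structural stability~\cite{FH}, this network, and the same network with nearby rate constants, has a hyperbolic attractor $\cA$. It lies in $\mathcal C\times\mathbb R^2$, where $\mathcal C$ is the perturbed limit cycle. The exponents within this invariant three-dimensional manifold are $\lambda_1$, $0$, and $\lambda_4$, and $\hks=\lambda_1$.

Choose compact forward-invariant neighborhoods $K\subset\mathrm{int}\,K'$ of $\cA$, contained in its basin and in $(0,\infty)^4$. Redirect every jump out of $K'$ to a fixed lattice point close to $\cA$, and take any stationary distribution of this finite chain. Choose $T$ with $\phi_T(K')\subset\mathrm{int}\,K$. From any state, with probability $1-O(1/V)$, the process either follows the flow until time $T$, or is restarted and then stays in $K$ until time $T$. This follows from Eq.~\eqref{lln} and the strong Markov property. Hence $\eta_V=O(V^{-1}\ln V)$, and Result 2 applies.

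Let $n=\lceil\tau t_*\rceil$ with $\tau>1$, and put $T_1=\lceil L/|\lambda_4|\rceil$ and $T_2=\lceil L/\lambda_1\rceil$. Shadow $Y$ on $[0,n+T_2]$ by the orbit of $z$, as in Eq.~\eqref{shadow}. From a fixed maximal $(T_1+T_2,\rho)$-separated set, choose a point $z'$ whose orbit stays within $\rho$ of that of $f^{n-T_1}(z)$. If shadowing fails, choose a default point. Gibbs' inequality, (F3) with $g=0$, and (F2) give
\[
H(z')\le\av{\ln J_{T_1+T_2}(z')}+C=\lambda_1t_*+o(L).
\]

The block argument used for $\kappa$ also applies to $\ln J_1$ and to the stable Jacobian within $\mathcal C\times\mathbb R^2$. By (F2) in that manifold, with probability $1-o(1)$,
\[
|f^n(z)-\phi_{T_1+\sigma}(z')|\le\eps^{1-\gamma}
\]
for some $|\sigma|\le C\rho$. The phase on $\mathcal C$ advances at unit speed, so $Y_0$ and $z'$ determine $\sigma$ to within $C\eps^{1-\gamma}$. They therefore determine $Y_n$ to the same accuracy, with probability $1-o(1)$. Bounding the exceptional event as in Eq.~\eqref{transfer}, we obtain
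\[
\cH(Y_n\mid Y_0)\le\lambda_1t_*+(1-\gamma)N\ln\eps+o(L).
\]
Since $\gamma$ is arbitrary, $H(n)\le\frac N2\ln V+\lambda_1t_*+o(L)$. Result 2 and monotonicity give the matching lower bound, and hence Eq.~\eqref{sharp}. The limits of $\Gamma$ follow by concavity.

Finally, let $\vartheta$ be the asymptotic phase of the clock, so that $\vartheta(\phi_tx)=\vartheta(x)+t$ modulo the period. By Eqs.~\eqref{lln} and \eqref{shadow},
\[
\vartheta(X_t)-\vartheta(X_0)-t=O(\eps^{1-\gamma})
\]
with probability $1-o(1)$, uniformly in $t=O(L)$. Divide the phase circle into arcs of length of order $\eps^{1-\gamma}$. Averaging over $t$ in one period and using stationarity shows that every union of $\eps^{-1+2\gamma}$ arcs has probability $o(1)$, uniformly in the choice of arcs. The arc containing $\vartheta(X_0)$ thus has entropy at least $(1-2\gamma)L-o(L)$. With probability $1-o(1)$, the state $X_{\tau t_*}$ determines this arc up to a bounded number of choices. Fano's inequality gives $I(\tau t_*)\ge(1-2\gamma)L-o(L)$, and letting $\gamma\to0$ proves Eq.~\eqref{residual}.

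\end{document}
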